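# A Dimension-Independent Generalization Bound for Locally Linear Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally linear embedding (LLE) is kernel PCA with a kernel that is itself built from the training sample, so the generalization bounds for kernel PCA and its supervised version do not cover it. We prove a generalization bound for regularized LLE in any Hilbert space, with no manifold, density or smoothness assumption. It controls both the spectrum and the embedding of new points. The dimension is replaced by *hubness*, which measures how many neighborhoods can share a point. With $m$ samples, $k$-nearest-neighbor LLE generalizes on all distributions in the unit ball once $k$ exceeds $m^{2/3}$, up to logarithms, and can over-fit completely below this threshold. For neighborhoods of fixed radius the threshold is $m^{1/2}$. No estimator of the spectrum improves either threshold. On closed manifolds, where convergence was known pointwise, we prove that the eigenvalues and eigenvectors of suitably regularized LLE converge as soon as $k/\log m\to\infty$.

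**Keywords:** Locally Linear Embedding, Sample Complexity, Generalization Bound, Spectral Convergence

## 1. Introduction

Locally linear embedding (Roweis and Saul, 2000) is one of the standard methods of non-linear feature extraction. It approximates each training point by an affine combination of its neighbors, and then finds low-dimensional coordinates that respect these combinations. The second step is an instance of kernel PCA (Ham et al., 2004), and hence of kernel supervised PCA (Barshan et al., 2011).

Ashtiani and Ghodsi (2015) proved a dimension-independent generalization bound for kernel supervised PCA, and pointed out that it does not reach LLE. Bounds for kernel PCA (Blanchard et al., 2007) do not reach it either. LLE fits a separate regression at every training point, so its kernel depends on the sample. Its weight matrix is signed and non-symmetric. Moreover, in high dimension a few points can be neighbors of almost all the others (Radovanović et al., 2010), which makes the norm of this matrix large.

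Spectral convergence is well developed for symmetric kernels and graph Laplacians (Koltchinskii and Giné, 2000; Rosasco et al., 2010; García Trillos et al., 2020, 2025; Divol, 2026). Much less is known for LLE. Belkin and Niyogi (2003) related it heuristically to the squared Laplacian, and Goldberg et al. (2008) exhibited distortions caused by its normalization. Ting et al. (2010) and Wu and Wu (2018) studied the weight matrix applied to a fixed smooth function on a manifold. Lyons (2025) analysed the limiting differential operator in the presence of a boundary. To our knowledge, neither a distribution-free generalization bound nor convergence of the sample eigenvectors of LLE has been proved.

We prove both. Our main result says that, after an isometric identification, the LLE weight matrix is close in operator norm to its population version. Lower bounds show that the resulting sample complexity is optimal up to logarithms at constant accuracy. A separate argument gives spectral convergence on manifolds down to the connectivity scale.

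Section 2 defines LLE, and Section 3 defines its population objective. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Locally Linear Embedding

**Notations.** Let $\mu$ be a Borel probability measure on a separable Hilbert space, and let $x_1,\dots,x_m$ be an iid sample with empirical measure $\mu_m$. Every point carries an independent uniform tag in $[0,1]$, used only to break ties. We regard the tag as part of the point, so $\mu$ has no atoms. We identify $\mathbb R^m$ with $L^2(\mu_m)$ and ignore null sets. Operators carry the operator norm. We write $C$ for absolute constants, and $\ell=\log(m/\delta)$ for $0<\delta<1/2$.

We treat both of the usual ways of choosing neighbors. Each has a population neighborhood $B(x)$, an enlargement $B^+(x)$ and an empirical neighborhood $\hat B(x)$.

**Definition 1 (Neighborhoods)**

- *Radius rule.* All three sets are the closed ball of radius $h$ around $x$. Let $\alpha>0$ be a lower bound for $\mu(B(x))$ over the support of $\mu$, and set $k=m\alpha$ and $D=h$.
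- *Nearest-neighbor rule.* Fix an integer $k\le m/2$ and set $\alpha=k/m$. Order the points by distance from $x$, and then by tag. Let $\mathrm{rk}_x(y)$ be the mass of the points up to $y$. Set $B(x)=\{\mathrm{rk}_x\le\alpha\}$ and $B^+(x)=\{\mathrm{rk}_x\le2\alpha\}$. The set $\hat B(x)$ contains all points up to the $k$-th training point different from $x$. Let $D$ be any positive number such that each closed ball of radius $D$ centered in the support has mass at least $2\alpha$.

For data in the unit ball, the nearest-neighbor rule can always use $D=2$.

**Definition 2 (Reconstruction Weights)**
Fix a ridge parameter $\lambda>0$. For a probability measure $\nu$ with mean $\bar y$ and covariance $\Sigma$, let

$$\omega_\nu(x,y)=1+\big\langle x-\bar y,\,(\Sigma+\lambda)^{-1}(y-\bar y)\big\rangle. \tag{1}$$

This function of $y$ minimizes $\|x-\int\omega(y)\,y\,d\nu\|^2+\lambda\int\omega^2d\nu$ subject to $\int\omega\,d\nu=1$. If $\nu$ is uniform on $n$ neighbors, then $\omega_\nu/n$ gives the usual LLE weights with $\lambda n$ added to the diagonal of the local Gram matrix.

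**Definition 3 (LLE)**
Let $\hat\mu_x$ be uniform on the $n(x)$ training points in $\hat B(x)\setminus\{x\}$, and let

$$\hat p(x,y)=\frac{m}{n(x)}\,\omega_{\hat\mu_x}(x,y)\,\mathbf 1[y\in\hat B(x)\setminus\{x\}],\qquad W_{ij}=\frac{\hat p(x_i,x_j)}m,$$

with $\hat p(x,\cdot)=0$ if $n(x)=0$. Let $\hat\sigma_1\le\hat\sigma_2\le\cdots$ be the singular values of $I-W$, and $u_1,u_2,\dots$ its orthonormal right singular vectors. LLE outputs $u_1,\dots,u_q$.

We count among the $q$ coordinates the constant vector, which is discarded in practice. To embed new points, define $E,E':L^2(\mu_m)\to L^2(\mu)$ by

$$Eu(x)=\frac1m\sum_j\hat p(x,x_j)u(x_j),\qquad E'u(x)=\frac1m\sum_j\hat p(x_j,x)u(x_j).$$

The map $E$ is the extension of Saul and Roweis (2003). The Nyström formula (cf. Bengio et al., 2003), applied to the kernel matrix $W+W^*-W^*W$, gives

$$\hat f_j=\frac{Eu_j+E'(u_j-Wu_j)}{1-\hat\sigma_j^2}. \tag{2}$$

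This function agrees with $u_j$ on the training points.

## 3. The Population Objective

**Definition 4 (Population LLE)**
Let $\mu_x$ be $\mu$ conditioned on $B(x)$. Let $P$ be the integral operator on $L^2(\mu)$ with kernel

$$p(x,y)=\omega_{\mu_x}(x,y)\,\frac{\mathbf 1[y\in B(x)]}{\mu(B(x))}.$$

The cost of an orthonormal family is

$$\Phi(f_1,\dots,f_q)=\Big(\frac1q\sum_{j\le q}\|f_j-Pf_j\|^2\Big)^{1/2}.$$

Put $\sigma_j=\inf_{\dim V=j}\max_{f\in V,\|f\|=1}\|f-Pf\|$. Since $P$ is compact, $\sigma_j\le1$. The infimum of the cost is $\Phi^*=(q^{-1}\sum_{j\le q}\sigma_j^2)^{1/2}$.

**Definition 5 (Hubness)**
Let $b(x,y)=\mathbf 1[y\in B^+(x)]/\mu(B(x))$. The hubness of $\mu$ is

$$H=\operatorname*{ess\,sup}_y\int b(x,y)\,d\mu(x).$$

In every dimension, $1\le H\le1/\alpha=m/k$. In $\mathbb R^d$ we also have $H\le C^d$. For the radius rule, this follows by covering a ball of radius $h$ with balls of radius $h/2$. For nearest neighbors without ties, it is the cone lemma of Stone (1977).

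## 4. A Dimension-Independent Generalization Bound of LLE

**Theorem 6 (Main Result)**
Let $\kappa=1+D^2/\lambda$, $\eta=\sqrt{\ell/k}$ and

$$\epsilon=C\kappa^2\sqrt H\,\xi,\qquad \xi=\begin{cases}\eta\log(1/\eta)&\text{for the radius rule,}\\ \sqrt\eta&\text{for the nearest-neighbor rule.}\end{cases}$$

Suppose $k\ge C\ell$ and $\epsilon\le1$. With probability at least $1-\delta$, there is a linear isometry $J:L^2(\mu_m)\to L^2(\mu)$ such that

$$\|JWJ^*-P\|\le\epsilon,\qquad\|E-PJ\|\le\epsilon,\qquad\|E'-P^*J\|\le\epsilon. \tag{3}$$

On this event the following statements hold.

**(a)** For all $j\le m$, we have $|\min(\hat\sigma_j,1)-\sigma_j|\le\epsilon$.

**(b)** If $\hat\sigma_q\le1/2$, there is an orthonormal family $f_1,\dots,f_q$ with

$$\max_{j\le q}\|\hat f_j-f_j\|\le4\epsilon,\qquad\Phi(f_1,\dots,f_q)\le\Phi^*+2\epsilon.$$

**(c)** If also $\sigma_{q+1}>\sigma_q$, each $\hat f_j$ with $j\le q$ is within $7\epsilon/(\sigma_{q+1}-\sigma_q)$ of the optimal population subspace.

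Since $H\le m/k$, the error is at most

$$C\kappa^2\,\frac{\sqrt{m\ell}\,\log k}{k}\quad\text{(radius)},\qquad C\kappa^2\Big(\frac{m^2\ell}{k^3}\Big)^{1/4}\quad\text{(nearest neighbors)}.$$

Neither expression involves the input dimension or $q$. For bounded $\kappa$, they tend to zero once $k$ passes $m^{1/2}$ and $m^{2/3}$ respectively, up to logarithms. If $H$ is also bounded, $k/\log m\to\infty$ is enough.

These large neighborhoods are necessary.

**Theorem 7 (Lower Bounds)**
Take $\lambda=1$.

**(a)** Let $k\ge1$, $q\ge2$ and $H_0=m/((q-1)k)\ge C$. For either rule and every estimator $\tilde\sigma$, there is a distribution with $\alpha=k/m$, $D=1$ and $H\le H_0$ such that, with probability at least $1/4$,

$$|\tilde\sigma-\sigma_q|\ge\frac1C\begin{cases}\min\big(1,\sqrt{H_0/k}\big)&\text{for the radius rule,}\\ \min\big(1,H_0/\sqrt k\big)&\text{for the nearest-neighbor rule.}\end{cases}$$

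For $q=2$ the distribution lies in the unit ball.

**(b)** Let $k\to\infty$ with $k=o(m^{2/3})$. For large $m$, there is a distribution in the unit ball for which the nearest-neighbor rule has $\sigma_2\ge0.9$, while $\hat\sigma_2^2\le Ck^{3/2}/m$ with probability at least $1/10$.

Thus, at small constant accuracy and up to logarithms, the worst-case sample complexity is $H/\alpha$ for the radius rule and $H^2/\alpha$ for nearest neighbors. In part (b), LLE finds a centered feature with vanishing training cost, although no centered feature has small population cost.

For the radius rule, a small change of the objective removes the effect of hubs.

**Proposition 8 (Weighted LLE)**
Under the radius rule, give $x_i$ the weight $n(x_i)$ in both the cost and the orthonormality constraint. Use the weight $\mu(B(x))$ in the population problem. Then Theorem 6(a) holds with $H$ replaced by $1$.

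On a manifold, the relevant singular values are of order $h^2$, and a finer analysis is needed. Let $\mu$ have a smooth positive density $\rho$ on a smooth, closed, connected $d$-dimensional submanifold $\mathcal M$ of a Euclidean space. Let $v_d$ be the volume of the unit ball of $\mathbb R^d$. For the radius rule set $a=1$. For nearest neighbors, define $h$ by $k=v_dmh^d$ and set $a=\rho^{-1/d}$. Write $Sf=(f(x_i))_{i\le m}$.

**Theorem 9 (Spectral Convergence on Manifolds)**
Suppose that, as $m\to\infty$,

$$h\to0,\qquad \eta_h:=\sqrt{\frac{\log m}{mh^d}}\to0,\qquad\frac\lambda{h^4}\to\infty,\qquad\frac{\lambda\eta_h}{h^3}\to0,\qquad\frac\lambda{h^2}\to\gamma\in[0,\infty).$$

With $\Delta=\operatorname{div}\nabla$, define

$$\mathcal L=a^2\big(\Delta+2\beta\,\nabla\log\rho\cdot\nabla\big),\qquad\beta=\frac{\gamma}{\gamma+a^2/(d+2)},\qquad\tau=\frac{h^2}{2(d+2)}.$$

Let $s_1\le s_2\le\cdots$ be the singular values of $\mathcal L$ on $L^2(\mu)$. For each fixed $j$, in probability,

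$$\hat\sigma_j/\tau\to s_j,\qquad\min_f\|u_j-Sf\|\to0,$$

where $f$ ranges over the unit eigenfunctions of $\mathcal L^*\mathcal L$ with eigenvalue $s_j^2$.

Wu and Wu (2018) recommend a ridge of order $\lambda=h^3$. For that choice, the only conditions are $h\to0$ and $mh^d/\log m\to\infty$. Under the radius rule, the limiting features are then eigenfunctions of $f\mapsto\rho^{-1}\Delta(\rho\Delta f)$. For uniform data this operator is $\Delta^2$, as Belkin and Niyogi (2003) suggested.

## 5. Proofs

We first compare a fixed non-symmetric kernel with its sample matrix. We then account for the fact that LLE estimates its kernel from the same sample.

### 5.1 A Sampling Theorem for Non-Symmetric Kernels

We use three published results. In the first two, the vectors are iid in a separable Hilbert space and the bound holds with probability at least $1-\delta$. Replacing $\delta$ by $\delta/(Cm^3)$ changes only the constants, so we take union bounds freely.

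**Lemma 10 (Standard Tools)**

**(i)** (Pinelis and Sakhanenko, 1986.) If $\|z_i\|\le M$ and $\mathbb E\|z_i\|^2\le v$, then

$$\Big\|\frac1m\sum_i z_i-\mathbb Ez_1\Big\|\le C\big(\sqrt{v\ell/m}+M\ell/m\big).$$

**(ii)** (Rudelson, 1999; Oliveira, 2010.) If $\|z_i\|^2\le\Lambda$ and $\Sigma=\mathbb E\,z_1\otimes z_1$, then

$$\Big\|\frac1m\sum_iz_i\otimes z_i-\Sigma\Big\|\le C\big(\sqrt{\|\Sigma\|\Lambda\ell/m}+\Lambda\ell/m\big).$$

**(iii)** (de la Peña and Montgomery-Smith, 1995.) For Banach-valued functions $g_{ij}$ and an independent copy $(y_j)$ of the sample,

$$\Pr\Big(\Big\|\sum_{i\ne j}g_{ij}(x_i,x_j)\Big\|>t\Big)\le C\Pr\Big(C\Big\|\sum_{i\ne j}g_{ij}(x_i,y_j)\Big\|>t\Big).$$

For a kernel $p$, let $W_p,E_p,E'_p$ be defined like $W,E,E'$ with $p$ in place of $\hat p$. The operator norm of the kernel enters the next bound only through a logarithm, which is what allows hubs.

**Theorem 11 (Sampling up to an Isometry)**
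Let $P$ be any integral operator whose kernel satisfies $|p|\le\Lambda$, $\|p(x,\cdot)\|^2\le\Lambda$ and $\|p(\cdot,x)\|^2\le\Lambda$ for all $x$. Suppose $\theta=\sqrt{\Lambda\ell/m}\le1$. With probability at least $1-\delta$, there is an isometry $J:L^2(\mu_m)\to L^2(\mu)$ for which

$$\|JW_pJ^*-P\|+\|E_p-PJ\|+\|E'_p-P^*J\|\le C\theta\log(2+\|P\|/\theta).$$

**Proof**

*Step 1: a finite-dimensional part.* Let $T=(PP^*+P^*P)^{1/2}$, with orthonormal eigenfunctions $e_n$ and positive eigenvalues $t_n$. Both $\|Pf\|$ and $\|P^*f\|$ are at most $\|Tf\|$. Almost everywhere,

$$\sum_nt_n^2e_n(x)^2=\|p(x,\cdot)\|^2+\|p(\cdot,x)\|^2\le2\Lambda,$$

because both sides of the equality integrate to $\operatorname{tr}(\mathbf 1_AT^2\mathbf 1_A)$ over every set $A$.

Let $V$ be spanned by the $e_n$ with $t_n\ge C_0\theta$, where $C_0$ is a large constant. Let $\Pi$ project onto $V$, and put $\psi(x)=\sum_{e_n\in V}e_n(x)e_n$. Then

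$$\mathbb E\,\psi\otimes\psi=I_V,\qquad\|T\psi(x)\|^2\le2\Lambda,\qquad\|\psi(x)\|^2\le\frac{2m}{C_0^2\ell}.$$

Restrict the sampling map $S$ to $V$, so that $S^*S=\frac1m\sum_i\psi(x_i)\otimes\psi(x_i)$. Lemma 10(ii) gives $\|S^*S-I_V\|\le1/2$. Hence $ST$ has a polar decomposition $ST=U\hat T$, where $U:V\to L^2(\mu_m)$ is an isometry and $\hat T^2=TS^*ST$.

*Step 2: comparing square roots.* In this step all operators act on $V$, which we may assume is nonzero. For $s\ge C_0\theta$, apply Lemma 10(ii) to the vectors $(T^2+s^2)^{-1/2}T\psi(x_i)$. This gives

$$\big\|(T^2+s^2)^{-1/2}(\hat T^2-T^2)(T^2+s^2)^{-1/2}\big\|\le C\theta/s\le1/2.$$

There are $O(\log m)$ dyadic values of $s$ between $C_0\theta$ and $\|T\|$, and the left side is nonincreasing in $s$. The bound therefore holds simultaneously on this interval. The same lemma gives $\|\hat T^2-T^2\|\le C\theta\|T\|$. Now

$$\hat T-T=\frac2\pi\int_0^\infty s^2\big[(T^2+s^2)^{-1}-(\hat T^2+s^2)^{-1}\big]\,ds.$$

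The integrand has norm at most $1$ below $C_0\theta$, at most $C\theta/s$ up to $\|T\|$, and at most $C\theta\|T\|/s^2$ afterwards. Thus

$$\|(S-U)T\|=\|\hat T-T\|\le\theta':=C\theta\log(2+\|P\|/\theta).$$

*Step 3: the isometry.* The operator $P_V=\Pi P\Pi$ has kernel $p_V(x,y)=\langle\psi(x),P_V\psi(y)\rangle$. By Step 2, both $\|P_V(S-U)^*\|$ and $\|P_V^*(S-U)^*\|$ are at most $\theta'$. Consequently,

$$W_{p_V}=SP_VS^*,\qquad E_{p_V}=P_VS^*,\qquad E'_{p_V}=P_V^*S^*$$

are within $3\theta'$ of $UP_VU^*$, $P_VU^*$ and $P_V^*U^*$ respectively.

Let $J$ equal $U^*$ on the range of $U$, and let it map the orthogonal complement isometrically into the infinite-dimensional space $V^\perp$. Then $JU=I_V$ and $\Pi J=U^*$. This proves the theorem for $P_V$.

*Step 4: the remainder.* We have $\|P-P_V\|\le2C_0\theta$. The kernel $r=p-p_V$ has squared row and column norms at most $6\Lambda$, and $|r|\le C\Lambda/\theta$. It remains to bound $W_r,E_r,E'_r$ by $C\theta$. We follow the random-submatrix argument of Rudelson and Vershynin (2007) and Tropp (2008).

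Lemma 10(ii) gives

$$\|E_r\|^2=\Big\|\frac1m\sum_jr(\cdot,x_j)\otimes r(\cdot,x_j)\Big\|\le C\theta^2,$$

and the same bound holds for $E'_r$.

Since $|r|/m\le C\theta$, diagonal entries are harmless. By Lemma 10(iii), it suffices to bound the matrix $(r(x_i,y_j)/m)_{ij}$. Its squared norm is $\|\frac1m\sum_ig(x_i)\otimes g(x_i)\|$, where $g(x)=m^{-1/2}(r(x,y_j))_j$ is a Euclidean vector.

The bound just proved, applied to $(y_j)$, shows that $\|\int g\otimes g\,d\mu\|\le C\theta^2$. Lemma 10(i) shows that, with the required probability,

$$\max_i\|g(x_i)\|^2\le C\big(\Lambda+\Lambda^2\ell/(\theta^2m)\big)\le C\Lambda.$$

Set $g$ to zero wherever this bound fails, which only decreases its second moment operator. Lemma 10(ii), conditionally on $(y_j)$, now bounds the squared norm of the matrix by $C\theta^2$. ■

### 5.2 Proof of the Main Result

By (1), $|p|\le C\kappa b$. The kernel $b$ is at most $1/\alpha$, its row integrals are at most $2$, and its column integrals are at most $H$. Hence $\|P\|\le C\kappa\sqrt H$ by Schur's test, and Theorem 11 applies with $\Lambda=C\kappa^2H/\alpha$. Its error is at most $C\kappa\sqrt H\,\eta\log(1/\eta)$. The following lemma therefore completes the proof of (3).

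**Lemma 12 (Estimated Weights)**
With probability at least $1-\delta$, the operators $W-W_p$, $E-E_p$ and $E'-E'_p$ have norm at most $C\kappa^2\sqrt H\,\xi$.

**Proof**
For nearest neighbors, let $\partial(x)=\{y:|\mathrm{rk}_x(y)-\alpha|\le C_1\eta\alpha\}\subseteq B^+(x)$, with $C_1$ a large constant. For the radius rule, let $\partial(x)$ be empty. Put $g(y)=(1,z,z\otimes z)$ with $z=(y-x)/D$, using the Hilbert–Schmidt norm on the last component.

Call $x$ *good* if $\hat B(x)\triangle B(x)\subseteq\partial(x)$ and, with sums over $x_j\ne x$,

$$\frac1m\sum_jb(x,x_j)\le C,\qquad\frac1m\sum_{x_j\in\partial(x)}b(x,x_j)\le C\eta,\qquad\frac1m\sum_jb(x_j,x)\le2H,$$

$$\Big\|\frac1{m\mu(B(x))}\sum_{x_j\in B(x)}g(x_j)-\int g\,d\mu_x\Big\|\le C\eta.$$

Each inequality follows from Lemma 10(i). So does the inclusion, by counting the training points of rank at most $\alpha(1\pm C_1\eta)$. Thus a fixed $x$ is bad with probability at most $\delta/(4m^3)$. The same holds for $x_i$ conditionally on its value. By a union bound and Markov's inequality, we may assume that all training points are good and that the bad points have mass at most $m^{-3}$.

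At a good point, $n(x)=m\mu(B(x))(1+O(\eta))$. The means of $\hat\mu_x$ and $\mu_x$ differ by $O(D\eta)$, and their covariances differ by $O(D^2\eta)$. Formula (1) and the resolvent identity give, for $y\ne x$,

$$|\hat p(x,y)-p(x,y)|\le C\kappa^2\,b(x,y)\big(\eta+\mathbf 1[y\in\partial(x)]\big). \tag{4}$$

Let each of $\nu_1,\nu_2$ be $\mu$ or $\mu_m$ restricted to good points. By Cauchy–Schwarz, the off-diagonal part of $\hat p-p$ defines an operator $L^2(\nu_2)\to L^2(\nu_1)$ of squared norm at most

$$C\kappa^4\sup_{x\text{ good}}\int b(x,y)\big(\eta+\mathbf 1[y\in\partial(x)]\big)^2d\nu_2(y)\ \sup_{y\text{ good}}\int b(x,y)\,d\nu_1(x)\le C\kappa^4H\xi^2.$$

This covers all three operators, taking an adjoint for $E'$. The diagonal contributes at most $C\kappa/k$.

To handle the bad points, we check that every point of the support has its training neighbors within distance $3D$. This is immediate for the radius rule. For nearest neighbors, take a maximal subset of the support with pairwise distances greater than $2D$. It has at most $1/(2\alpha)$ elements, because their balls of radius $D$ are disjoint. By Lemma 10(i), each of these balls contains more than $k$ training points, which proves the claim.

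It follows that $|\hat p|+|p|\le C\kappa m$ on all remaining pairs that occur in $E$ and $E'$. The bad points therefore contribute at most $C\kappa m\cdot m^{-3/2}\le C\kappa\eta$ in Hilbert–Schmidt norm. ■

**Proof of Theorem 6(a)–(c)**
The operator $I-JWJ^*$ is unitarily equivalent to $(I-W)\oplus I$. Part (a) follows from (3) and the min–max principle.

For (b), let $f_j=Ju_j$. These functions are orthonormal, and

$$\|f_j-Pf_j\|\le\hat\sigma_j+\epsilon\le\sigma_j+2\epsilon.$$

By (3), both $\|E-JW\|$ and $\|E'-JW^*\|$ are at most $2\epsilon$. Also,

$$Wu_j+W^*(u_j-Wu_j)=(1-\hat\sigma_j^2)u_j.$$

Hence the numerator in (2) is within $3\epsilon$ of $(1-\hat\sigma_j^2)f_j$, which proves (b).

For (c), the self-adjoint dilation of $I-JWJ^*$ has an eigenvector $(g_j,f_j)$ of norm $\sqrt2$ with eigenvalue $\hat\sigma_j$. Its residual under the dilation of $I-P$ is at most $\sqrt2\epsilon$. Suppose $\sigma_{q+1}-\sigma_q\ge2\epsilon$. Project onto the spectral values of the latter dilation that have modulus at least $\sigma_{q+1}$. This shows that $f_j$ is within $2\sqrt2\epsilon/(\sigma_{q+1}-\sigma_q)$ of the optimal subspace. For a smaller gap, that bound is trivial. Adding $4\epsilon$ proves (c). ■

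**Proof of Proposition 8**
Write $t(x)=\mu(B(x))$. The weighted problems correspond to the kernel $\tilde p(x,y)=\sqrt{t(x)/t(y)}\,p(x,y)$ and the matrix $\tilde W_{ij}=\sqrt{n(x_i)/n(x_j)}\,W_{ij}$. We have $|\tilde p|\le C\kappa\tilde b$, where

$$\tilde b(x,y)=\mathbf 1[\|x-y\|\le h]\big/\sqrt{t(x)t(y)}.$$

The entries and the squared row and column norms of $\tilde b$ are at most $1/\alpha$. Schur's test with the function $\sqrt t$ bounds its operator norm by $1$, and $\|W_{\tilde b}\|$ by $2$ when all training points are good. Apply Theorem 11 with $\Lambda=C\kappa^2/\alpha$. By (4), the off-diagonal entries of $\tilde W-W_{\tilde p}$ are dominated by those of $C\kappa^2\eta W_{\tilde b}$. The diagonal again contributes at most $C\kappa/k$. ■

### 5.3 Proof of the Lower Bounds

Put $\alpha'=1/H_0$, which is small, and let $e_0,e_1,\dots$ be orthonormal. For each rule we construct distributions $\nu_t$, for $0\le t\le t^*\le1/2$, with neighborhood parameter $\alpha'$. In both families, $\sigma_2$ drops by at least $1/6$ between $t=0$ and $t=t^*$.

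*The radius rule.* Take $h=1$. Place two hubs at $\pm e_0/2$, with masses $\alpha'(1\pm t)/2$. Place $4N$ leaves at the points $3e_i/4$, where $N=\lceil1/\alpha'\rceil$. Half of the remaining mass is shared equally by $N$ leaves, and half by the other $3N$.

The ball around a hub contains everything. The ball around a leaf contains only that leaf and the two hubs. The hubs have conditional probability $\pi$ in this ball, where $\pi$ is close to $2/3$ for the first kind of leaf and to $6/7$ for the second.

Suppose a leaf gives total weights $(s\pm z)/2$ to the hubs and $1-s$ to itself. Its objective in Definition 2 is

$$\frac9{16}s^2+\frac{z^2}4+\frac{(1-s)^2}{1-\pi}+\frac1\pi\Big(s^2+\frac{(z-ts)^2}{1-t^2}\Big).$$

The minimizer has $z=ts\varphi$, where $\varphi=(1+\pi(1-t^2)/4)^{-1}$. At $t=0$ it has $1/2\le s\le1$.

Let $t=0$, and let $f$ have mean zero on the union of the hubs. Then $Pf$ has norm at most $\|f\|/2$ on the leaves and at most $C\sqrt{\alpha'}\|f\|$ on the hubs. Such functions form a subspace of codimension one, so $\sigma_2\ge1/3$.

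For $t>0$, let $f=\pm1/t$ on the hubs and $f=\varphi$ on the leaves. Then $Pf=f$ on the leaves, so $\|f-Pf\|\le C\sqrt{\alpha'}/t$. The two values of $\varphi$ differ by an absolute constant, so $\operatorname{Var}f\ge1/C$. Testing on the span of $1$ and $f$ gives $\sigma_2\le1/6$ at $t^*=C\sqrt{\alpha'}$.

*The nearest-neighbor rule.* Place two hubs at $\pm re_0$, each with mass $\alpha'(1+t)/2$. Share the remaining mass equally among $2N$ leaves $\pm re_0+e_i/2$, with $N$ of each sign and a different $e_i$ for each leaf. For small $r$, every point ranks its own location first, then the hub of its sign, and then the other hub.

Let $Z_\pm$ be the set of mass $\alpha't$ with the largest tags in hub $\pm$. Let $P^\circ f$, at points of sign $\pm$, be the average of $f$ over the two hubs with $Z_\mp$ removed. As $N\to\infty$ and $r\to0$, the mass of each leaf vanishes and the weights (1) tend to $1$ on the hubs. Hence $P-P^\circ$ tends to zero in Hilbert–Schmidt norm, uniformly in $t$. Fix $N$ and $r$ so that $\|P-P^\circ\|\le0.1$.

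At $t=0$ the operator $P^\circ$ has rank one, so $\sigma_2\ge0.9$. For $t>0$, let $g=\pm1$ be the sign of a point, and put

$$f=g+\frac{1-t}t\big(\mathbf 1_{Z_+}-\mathbf 1_{Z_-}\big).$$

Both $g$ and $\mathbf 1_{Z_+}-\mathbf 1_{Z_-}$ are mapped by $P^\circ$ to $tg$. Thus $P^\circ f=g$ and $\|f-P^\circ f\|^2\le2\alpha'/t$. Since $f$ has mean zero and $|f|\ge1$, we get $\sigma_2\le0.6$ at $t^*=8\alpha'$.

**Proof of Theorem 7(a)**
Let $\mu^{(t)}$ be the uniform mixture of $\nu_t$ and $q-2$ distant translates of $\nu_0$. Its neighborhood parameter is $\alpha=k/m$, and $H\le H_0$. The operator $I-P$ is a direct sum of $q-1$ operators that annihilate constants. Hence $\sigma_q$ drops by at least $1/6$ between $0$ and $t^*$.

The prescribed masses give $\chi^2(\mu^{(t)},\mu^{(t')})\le C\alpha(t-t')^2$. Divide $[0,t^*]$ into $n=\lceil Ct^*\sqrt k\rceil$ equal steps. The laws of the sample at adjacent parameters are then within $1/2$ in total variation. At least one step changes $\sigma_q$ by $1/(6n)$ or more. By Le Cam's two-point argument, every estimator errs by at least $1/(12n)$, with probability at least $1/4$, at one end of this step. Substituting the two values of $t^*$ proves the claim. ■

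**Proof of Theorem 7(b)**
Use the nearest-neighbor construction with $t=0$ and $\alpha'=k/m$. Take $N$ so large that, with probability tending to one, no leaf is sampled twice. By the central limit theorem, the number $n$ of hub samples lies in $[k+\sqrt k,k+2\sqrt k]$ with limiting probability above $1/10$. Each hub has $(1/2+o(1))k$ samples, and each sign has $(1/2+o(1))m$ leaf samples.

On this event all training neighbors are hub samples. For small $r$, their weights lie in $[1/(2k),2/k]$. Let $Z$ consist of the $n-k$ samples of the positive hub with the largest tags. They are neighbors of every positive leaf and of no negative leaf.

Set $u=\mathbf 1_Z$ on the hub samples and $u=Wu$ on the leaves. Then $u\ge1/(2\sqrt k)$ on positive leaves and $u=0$ on negative leaves, so its empirical variance is at least $1/(Ck)$. Its residual is supported on the hubs, and $\|u-Wu\|^2\le C\sqrt k/m$. Testing on the span of $1$ and $u$ finishes the proof. ■

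### 5.4 Proof of Spectral Convergence on Manifolds

Put $\hat L=(W-I)/\tau$. We construct an approximate inverse of $I-\hat L$. The small random errors in its second-order coefficients are absorbed by elliptic regularity, in the spirit of Cordes (1956).

Constants may now depend on $\mathcal M,\rho,\gamma$. All estimates hold on an event of probability tending to one, with deterministic and uniform $o(1)$ terms. Bernstein's inequality on a net of centers and radii gives

$$\mu_m\{y:\|y-x\|\le r\}=(1+o(1))\,v_d\,\rho(x)\,r^d \tag{5}$$

for all $x\in\mathcal M$ and $r\in[h/C,Ch]$.

*Step 1: the weights.* Let $r_i=h$ for the radius rule. For nearest neighbors, let $r_i$ be the distance from $x_i$ to its $(k+1)$-st neighbor. By (5), $r_i=(1+o(1))ha(x_i)$. Given $x_i$, $r_i$ and $n(x_i)$, the neighbors are iid from $\mu$ conditioned on the ball of radius $r_i$.

Split $y-x_i=z+w$ into tangent and normal parts. The normal part is a quadratic function of $z$ plus $O(h^3)$. In the coordinate $z$, the volume element is $1+O(h^2)$, and the neighborhood lies between balls of radii $r_i-O(h^3)$ and $r_i$. Put $t_i=r_i^2/(d+2)$. Integration and Hoeffding's inequality give the following empirical means and covariance blocks:

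$$\bar z=t_i\nabla\log\rho+O(h^3+h\eta_h),\qquad\bar w=O(h^2),$$

$$\Sigma_{zz}=t_i(I+o(1)),\qquad\Sigma_{zw}=O\big(h^3(h+\eta_h)\big).$$

Let $v=(\Sigma+\lambda)^{-1}(\bar y-x_i)$, so that $\omega=1-\langle v,y-\bar y\rangle$. The two block equations for $v$ give

$$h\|v_z\|\le C(h+\eta_h)(1+h^2\|v_w\|),\qquad h^2\|v_w\|\le\frac{Ch^4}\lambda(1+h\|v_z\|).$$

Thus $h\|v_z\|$ and $h^2\|v_w\|$ tend to zero, and $\omega=1+o(1)$ on each neighborhood. In particular, $W$ is nonnegative with row sums $1$. By (5), its column sums are $1+o(1)$.

The weighted mean of $y-x_i$ is $\lambda v$. The tangent block equation and the assumption $\lambda\eta_h=o(h^3)$ therefore give

$$\sum_jW_{ij}z_j=\beta t_i\nabla\log\rho+o(h^2),\qquad\sum_jW_{ij}\,z_j\otimes z_j=t_iI+o(h^2). \tag{6}$$

*Step 2: sampling and smoothing.* Write $\|F\|_{(j)}$ for the $L^2$ Sobolev norm of order $j$, and put $[F]_j=\sum_{i=0}^dh^i\|F\|_{(j+i)}$. The Sobolev inequality on balls of radius comparable to $h$, summed using (5), gives

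$$\frac1m\sum_i\sup_{\|y-x_i\|\le Ch}|\nabla^jF(y)|^2\le C[F]_j^2. \tag{7}$$

The Christoffel symbols of the coordinate $z$ vanish at the origin. Taylor's formula with (6) and (7) thus yields, for every smooth $F$,

$$\|\hat LSF-S\mathcal LF\|\le o(1)[F]_2+Ch[F]_3. \tag{8}$$

Choose a smooth, nonnegative, nonincreasing profile $\chi$, constant near zero and supported in $[0,\min a/3]$, with $\int_{\mathbb R^d}\chi(\|z\|)dz=1$. Put $\chi_h(x,y)=h^{-d}\chi(\|x-y\|/h)$. By (5), the measure $\chi_h(x,y)\rho(y)^{-1}\mu_m(dx)\mu(dy)$ has marginals $(1+o(1))\mu_m$ and $(1+o(1))\mu$. The triangle inequality in its $L^2$ space and (7) give

$$\big|\|SF\|-\|F\|\big|\le o(1)[F]_0+Ch[F]_1. \tag{9}$$

As in the analysis of graph Laplacians (Burago et al., 2014; García Trillos et al., 2020), introduce a smoothing map and an energy:

$$\mathcal Gu(x)=\frac{\sum_j\chi_h(x,x_j)u(x_j)}{\sum_j\chi_h(x,x_j)},\qquad\mathcal E(u)=\frac1{2m}\sum_{i,j}W_{ij}\big(u(x_i)-u(x_j)\big)^2.$$

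For every fixed $j\ge1$, they satisfy

$$\|\mathcal Gu\|\le C\|u\|,\qquad\|S\mathcal Gu-u\|+h^j\|\nabla^j\mathcal Gu\|\le C_j\,\mathcal E(u)^{1/2}. \tag{10}$$

Indeed, the coefficients of $\mathcal G$ are $O(1/(mh^d))$ and sum to one. Their $j$-th derivatives are $O(h^{-j}/(mh^d))$ and sum to zero. Any two distinct training points in the support of $\chi_h(x,\cdot)$ are neighbors, with weight at least $1/(Cmh^d)$. Cauchy–Schwarz and integration in $x$ give (10).

*Step 3: an approximate inverse.* The row and column sums of $W$ imply

$$\langle u,(I-W)u\rangle\ge\mathcal E(u)-\iota\|u\|^2$$

for some $\iota\to0$. Choose $\zeta\to0$ with $\iota+\tau=o(\zeta)$, and define $Q=\zeta(\zeta I+I-W)^{-1}$. For every $v$,

$$(\zeta-\iota)\|Qv\|^2+\mathcal E(Qv)\le\zeta\langle Qv,v\rangle.$$

From this inequality and the definition of $Q$,

$$\|Q\|\le1+o(1),\qquad\mathcal E(Qv)=o(\|v\|^2),\qquad I-Q=-\frac\tau\zeta\hat LQ. \tag{11}$$

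By the maximum principle and the Fredholm alternative, $I-\mathcal L$ is invertible. Define

$$G=\mathcal GQv,\qquad F=(I-\mathcal L)^{-1}G,\qquad Kv=SF+\frac\tau\zeta Qv.$$

By (10) and (11), we have $\|G\|\le C\|v\|$ and $SG=Qv+o(\|v\|)$. We also have $h^j\|G\|_{(j)}=o(\|v\|)$ for each fixed $j\ge1$. The elliptic estimate $\|F\|_{(j+2)}\le C_j\|G\|_{(j)}$ then gives

$$[F]_2\le C\|v\|,\qquad h[F]_3=o(\|v\|).$$

Using (8) and (11), we obtain

$$(I-\hat L)Kv=SG+(v-Qv)+o(\|v\|)=v+o(\|v\|). \tag{12}$$

In particular, the square matrix $K$ is invertible.

*Step 4: the spectrum.* The eigenfunctions of the elliptic operator $\mathcal L^*\mathcal L$ are smooth. Applying (8) and (9) to the span of the first $j$ of them gives $\hat\sigma_j/\tau\le s_j+o(1)$.

Conversely, let $u$ be a unit vector with $\|\hat Lu\|=O(1)$. Set $v=K^{-1}u$, and let $F,G$ be as in Step 3. By (12), $v=u-\hat Lu+o(1)$. Hence $SF=u+o(1)$, and (11) gives

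$$S\mathcal LF=SF-SG=u-Qv+o(1)=Q\hat Lu+o(1).$$

Apply (9) to $F$ and to $\mathcal LF=F-G$. It follows that

$$\|F\|=1+o(1),\qquad\|\mathcal LF\|\le\|\hat Lu\|+o(1).$$

The map $u\mapsto F$ is linear. Applying it to the span of $u_1,\dots,u_j$ proves $s_j\le\hat\sigma_j/\tau+o(1)$.

Finally, let $F_i$ be the image of $u_i$ for $i\le j$. These functions are asymptotically orthonormal and bounded in $\|\cdot\|_{(2)}$. By Rellich's theorem, every subsequence has a further subsequence along which they converge in $L^2$ to orthonormal functions $f_i$. Weak lower semicontinuity gives $\|\mathcal Lf_i\|\le s_i$. By induction and the variational principle, $f_i$ is an eigenfunction with eigenvalue $s_i^2$. Applying (9) to $F_j-f_j$ gives $\|u_j-Sf_j\|\to0$ along the subsequence. This proves Theorem 9. ■

## 6. Conclusions

Regularized LLE has a dimension-independent generalization bound, although it learns its kernel from the training sample. Its worst-case sample complexity is governed by hubness. It needs about $m^{2/3}$ nearest neighbors, or $m^{1/2}$ points per ball, to generalize on all distributions. Slightly more than $\log m$ neighbors suffice when hubness is bounded, and also for spectral convergence on a closed manifold.

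Some questions remain. We did not optimize the dependence on $\kappa$. For nearest neighbors, the bounds match at the threshold, but above it the lower bound is roughly the square of the upper bound. Theorem 6 assumes a deterministic ridge parameter, whereas implementations often scale it by the local trace. Theorem 9 does not cover manifolds with boundary, where the weights are no longer close to uniform.
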